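\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hmax}{\overline{H}}
\newcommand{\Hmin}{\underline{H}}

\begin{document}
\title{Private Variable-Length Coding with Finite Randomness for Generic and Rational Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossless compression under perfect privacy is studied when the encoder has only a finite amount of randomness. The encoder observes a memoryless source $(X,Y)$ on finite alphabets, and holds a uniform secret key of rate $R$ and a uniform private coin of rate $\rho$. The decoder must recover $Y^n$, and the codeword must be exactly independent of $X^n$. We show that the limits of this problem depend on the arithmetic of $P_{Y|X}$, and we treat two cases. 1.~For almost every $P_{Y|X}$ with a given support we find the whole rate region. No compression is possible, and $R+\rho\geq\log|\Y|$. 2.~For rational $P_{Y|X}$ and $R\geq\log|\X|$ we find the optimal length and the least possible $R+\rho$ in single-letter form. The latter is the larger of a gap between R\'enyi entropies and a term that involves the $p$-adic absolute values of the probabilities. When $X$ is a function of $Y$, this again gives the whole region. As a consequence, for a rational source with $|\X|<|\Y|$, a deterministic encoder can use a smaller key rate than the one-time pad if and only if the denominators of the distributions $P_{Y|X=x}$ have a common prime factor.
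\end{abstract}

\section{Introduction}
Let the random variable (RV) $Y$ be data that a user must receive without error, and let $X$ be a correlated private attribute. The encoder and the user share a key $W$, and the encoded message $\C$ has to be independent of $X$. Zamani, Oechtering, G\"und\"uz and Skoglund \cite{zogs} define the encoder of such a system as a deterministic mapping of $Y$ and $W$. Their two-part codes use a further resource. Besides a padded copy of $X$, they transmit an auxiliary RV $U$, which the encoder has to sample. We ask how much of this extra randomness is needed and, in particular, how large the key must be if the encoder is really deterministic.

The case $X=Y$ is Shannon's cipher system \cite{shannon}. In \cite{ho}, it is shown for that case that both the key and the ciphertext need $\log|\Y|$ bits, even for a known source and a stochastic encoder. Private compression with a general attribute $X$ and the two-part construction are introduced in \cite{sbp}, and in \cite{sp} the resulting rates are compared with those under other secrecy measures. In \cite{zogs}, the entropy of $U$ is bounded by linear programs and by the nullity of $P_{X|Y}$, for sources that admit a functional representation with $X-Y-U$. These sources have since been characterized in \cite{cst}. The problem is extended to non-zero leakage, sequential encoding and caching in \cite{nonzero,seq,cache}, and sharper bounds on the entropy of a functional representation are obtained in \cite{li,sy,compton}. These constructions use randomization at the encoder without limiting it.

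Limited randomness has been considered in other models. In \cite{wo}, the rate of the encoder's randomness is characterized for the broadcast channel with confidential messages, where the leakage only has to vanish asymptotically. Arithmetic obstructions to exact sampling in bounded time are studied in \cite{dice}. The closest result that we know of is \cite[Theorems 8 and 9]{ho}: for $X=Y$, the least expected key consumption is attained with finite alphabets when the source probabilities are rational, and is not attained with finite alphabets otherwise. We are not aware of an earlier characterization of the key rate of private compression with deterministic or finitely randomized encoders.

In this work the encoder observes a block $(X^n,Y^n)$, a key of rate $R$ and a uniform private coin of rate $\rho$. We first consider generic sources, which form a set of full measure for every support of $P_{Y|X}$. For them we find the rate region, and show that padding the uncompressed data is optimal in both length and total randomness. We then consider rational $P_{Y|X}$. For key rates $R\geq\log|\X|$, which include the key rate of the two-part codes, perfect privacy is achievable if and only if
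\begin{align*}
R+\rho\geq\max\Big\{\log|\Y|-G,\ \sup_{0\leq\alpha\leq\infty}\Big[\max_{P_X}H_\alpha(Y)-\min_xH_\alpha(Y|X=x)\Big]\Big\}.
\end{align*}
Here $G$ is a single-letter quantity that depends on the prime factorizations of the conditional probabilities. Whenever this condition holds, the optimal length per symbol is $\max_{P_X}H(Y)$, so the randomness and the length can be minimized together. When $X$ is a function of $Y$, the condition $R\geq\log|\X|$ is necessary and the encoder needs only $Y^n$. Setting $\rho=0$ then gives the asymptotic limits of the model of \cite{zogs} as it is defined there. All the converse bounds hold at every blocklength.

Several ingredients are classical. Conditions on R\'enyi entropies of all orders are familiar from asymptotic majorization \cite{an,jensen}. The quantity $\max_{P_X}H(Y)$ is the compression rate of an arbitrarily varying source \cite{ck}, and we claim no novelty for this value when randomness is free. Bounding a non-zero rational number from below by the product formula is a standard argument of Diophantine approximation.

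\section{System Model and Problem Formulation}
Let $(X^n,Y^n)$ be i.i.d.\ according to $P_{XY}$. The alphabets $\X$ and $\Y$ are finite with at least two elements each, and both marginals are positive. Logarithms are to base $2$. We write $P_x=P_{Y|X=x}$, $\Y_x$ for the support of $P_x$, and $\mathcal{E}=\{(x,y):y\in\Y_x\}$. Let $\nu$ be the size of a maximum matching in the bipartite graph with edge set $\mathcal{E}$. Thus $\nu\leq\min\{|\X|,|\Y|\}$, and $\nu=|\X|$ if $X=f(Y)$.

The key $W$ is uniform on $[M]=\{1,\ldots,M\}$ and the private coin $Z$ is uniform on $[N]$. The key, the coin and the source are independent. An \emph{$(n,M,N)$ private code} is a pair of mappings
\begin{align*}
\C&:\X^n\times\Y^n\times[M]\times[N]\to\{0,1\}^*, &
\mathcal{D}&:\{0,1\}^*\times[M]\to\Y^n,
\end{align*}
such that the image of the encoder is prefix-free and the message $\C=\C(X^n,Y^n,W,Z)$ satisfies
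\begin{align*}
\mathbb{P}(\mathcal{D}(\C,W)=Y^n)=1,\qquad I(\C;X^n)=0.
\end{align*}
The encoder may use $X^n$, as the two-part codes do. As in \cite{zogs}, the \emph{length} of the code is the maximum over $w$ of the expected codeword length given $W=w$. A non-negative triple $(R,\rho,L)$ is \emph{achievable} if for every $\epsilon>0$ there is a private code with
\begin{align*}
M\leq2^{n(R+\epsilon)},\qquad N\leq2^{n\rho},\qquad\text{length}\leq n(L+\epsilon).
\end{align*}
In particular, $\rho=0$ means that the encoder is deterministic.

The source is \emph{rational} if all $P_x(y)$ are rational. It is \emph{generic} if its free parameters, namely all but one of the non-zero entries of each $P_x$, are jointly algebraically independent over $\mathbb{Q}$. For each $\mathcal{E}$, Lebesgue-almost every source is generic.

For a distribution $Q$ on $\X$ let $P_Q=\sum_xQ(x)P_x$. With $H_\alpha$ the R\'enyi entropy of order $\alpha\in[0,\infty]$, let
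\begin{align*}
\Hmax_\alpha=\max_QH_\alpha(P_Q),\qquad\Hmin_\alpha=\min_xH_\alpha(P_x).
\end{align*}

The remaining definitions concern rational sources. Let $d_x$ be the least common denominator of the entries of $P_x$, and let $g=\gcd\{d_x:x\in\X\}$. For a prime $p$, the $p$-adic absolute value is $|p^ki/j|_p=p^{-k}$, where $p$ divides neither $i$ nor $j$. For real $b\leq\Hmin_0$, with $V$ ranging over distributions on $\Y_x$, define
\begin{align}
\phi(b)&=b+\max_x\min_{V:H(V)\geq b}D(V\|P_x),\label{phi}\\
\mathcal{V}_x(b)&=\{V:\ H(V)\geq b,\ H(V)+D(V\|P_x)\geq\phi(b)\},\nonumber\\
\psi_p(b)&=\min_x\max_{V\in\mathcal{V}_x(b)}\sum_{y\in\Y_x}V(y)\log|P_x(y)|_p.\label{psi}
\end{align}
The function $\psi_p$ vanishes outside the finite set $\Pi$ of primes that divide the numerator or denominator of some non-zero $P_x(y)$. We call $b$ \emph{admissible} if every $\mathcal{V}_x(b)$ is non-empty and $\phi(b)\leq\sum_p\psi_p(b)$. Finally,
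\begin{align}
G&=\sup\{b:\ b\text{ is admissible}\},\nonumber\\
R^*&=\max\Big\{\log|\Y|-G,\ \sup_{0\leq\alpha\leq\infty}(\Hmax_\alpha-\Hmin_\alpha)\Big\}.\label{Rstar}
\end{align}

\section{Main Results}
We first give the basic properties of $G$. We then reduce the design of a code to the decomposition of an integer vector, and construct such decompositions in Theorem~\ref{ach}. Theorem~\ref{conv} gives the converse bounds, and Theorem~\ref{region} states the resulting rate regions.

\begin{lemma}\label{basic}
For a rational source, every $b<G$ is admissible and $0\leq G\leq\log g$. Moreover, $R^*\leq\log|\Y|$, with equality if and only if $g=1$.
\end{lemma}
\begin{proof}
As $b$ grows, $\phi(b)$ increases and the sets $\mathcal{V}_x(b)$ shrink. This gives the first claim. For $b=0$ we have $\phi(0)=0$, and $\mathcal{V}_x(0)$ is the whole simplex. Since the entries of $P_x$ sum to one, $\max_y|P_x(y)|_p=|1/d_x|_p$, and hence $\sum_p\psi_p(0)=\log g$. So $0$ is admissible, and any admissible $b\geq0$ satisfies $b\leq\phi(b)\leq\log g$. It follows that $R^*\leq\log|\Y|$, with equality if $g=1$.

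If $g>1$, no $P_x$ is a point mass, so $\Hmax_\alpha-\Hmin_\alpha\leq\log|\Y|-\Hmin_\infty<\log|\Y|$. For small $b>0$ we have $\phi(b)=b$ and $\mathcal{V}_x(b)=\{V:H(V)\geq b\}$. Thus $\sum_p\psi_p(b)\to\log g>0$ as $b\downarrow0$, and $G>0$.
\end{proof}

For a distribution $T$ on $\mathcal{E}$, with marginals $T_X$ and $T_Y$, we write
\begin{align*}
h(T)=H_T(Y|X),\quad I(T)=I_T(X;Y),\quad\ell(T)=\mathbb{E}_T\log\frac1{P_X(Y)},\quad D(T)=\ell(T)-h(T),
\end{align*}
where $P_X(Y)$ stands for $P_x(y)$ evaluated at $(x,y)=(X,Y)$. Then $H(T_Y)=h(T)+I(T)$ and $D(T)=D(T\|T_XP_{Y|X})$. For fixed $T_X$, the function $h$ is concave, $\ell$ is linear, and $D$ and $I$ are convex. By Jensen's inequality,
\begin{align}\label{nu}
I(T)\leq\log\sum_{x,y}T(y|x)T(x|y)\leq\log\nu.
\end{align}
The last step holds because each row or column contributes at most one to the sum, and $\nu$ rows and columns cover $\mathcal{E}$ by K\H{o}nig's theorem.

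Let $\mathcal{T}_n$ be the set of joint $n$-types on $\mathcal{E}$. For $T\in\mathcal{T}_n$ and a sequence $x^n$ of type $T_X$, let $u(T)$ be the number of $y^n$ that have joint type $T$ with $x^n$. Each of them has conditional probability $a_T=2^{-n\ell(T)}$. We use the standard bounds \cite{ck}
\begin{align*}
|\mathcal{T}_n|\leq(n+1)^{|\mathcal{E}|},\qquad(n+1)^{-|\mathcal{E}|}2^{nh(T)}\leq u(T)\leq2^{nh(T)}.
\end{align*}
A vector $v\in\mathbb{R}^{\mathcal{T}_n}$ is \emph{balanced with mass $\lambda$} if
\begin{align*}
\sum_{T:T_X=Q}v(T)a_T=\lambda\quad\text{for every $n$-type $Q$ on $\X$}.
\end{align*}
For instance, $u$ is balanced with mass one. Inequalities between vectors are coordinatewise, and $e_T$ is the unit vector at $T$. In the next lemma, $m_c(T)$ is the number of triples $(y^n,w,z)$ of joint type $T$ that are sent to the message $c$ for a given $x^n$.

\begin{lemma}\label{table}
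Fix $\epsilon>0$. Suppose that for all large $n$ we have integers $M,N,K\leq2^{O(n)}$ with $M\geq\nu^n2^{2\epsilon n}$, and balanced non-negative integer vectors $m_1,\ldots,m_K$ with masses $\lambda_1,\ldots,\lambda_K$, such that
\begin{align}\label{need}
\sum_cm_c=MNu,\qquad m_c(T)\leq MN2^{-n(I(T)+2\epsilon)}.
\end{align}
Then for large $n$, and any prefix-free labelling of $[K]$, there is an $(n,M,N)$ private code that sends message $c$ with probability $\lambda_c/(MN)$.
\end{lemma}
\begin{proof}
We draw the values $\mathcal{D}(c,w)$ independently. Each is obtained by choosing an $n$-type on $\Y$ uniformly and then a uniform sequence of that type.

Fix $T$ and $x^n$ of type $T_X$. Form a bipartite graph whose left nodes are the $J=Mu(T)$ pairs $(y^n,w)$ for which $(x^n,y^n)$ has type $T$. Join $(y^n,w)$ to $c\in[K]$ if $\mathcal{D}(c,w)=y^n$. Each edge has the same probability $q\geq(n+1)^{-|\Y|}2^{-nH(T_Y)}$. Put $t=M2^{-n(I(T)+2\epsilon)}$ and $\Delta=2^{\epsilon n}$. By \eqref{nu} and \eqref{need}, for large $n$,
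\begin{align*}
t\geq1,\qquad qJ\geq\Delta t,\qquad m_c(T)\leq Nt.
\end{align*}
We look for an integer flow along the edges in which every left node sends $N$ units and $c$ receives $m_c(T)$ units. By the max-flow min-cut theorem, it exists unless there is a set $A$ of $k\geq1$ left nodes whose set $B$ of non-neighbours satisfies
\begin{align}\label{hall}
\sum_{c\in B}m_c(T)>N(J-k).
\end{align}
For fixed $A$, the events $\{c\in B\}$ are independent, and each has probability at most $e^{-qk}$.

First let $k\leq J/2$. Put $\xi_c=m_c(T)/(Nt)\in[0,1]$ and $\zeta=Je^{qk}$, so that $\sum_c\xi_c=J/t$. Jensen's inequality gives $\mathbb{E}\,\zeta^{\xi_c1\{c\in B\}}\leq(1+J)^{\xi_c}$. By Markov's inequality, \eqref{hall} has probability at most
\begin{align*}
\big[(1+J)^J\zeta^{-(J-k)}\big]^{1/t}\leq\big[eJ^ke^{-qkJ/2}\big]^{1/t}\leq\big(eJe^{-\Delta/2}\big)^k.
\end{align*}
There are at most $J^k$ choices of $A$.

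Now let $k>J/2$. If \eqref{hall} holds with $|B|=j$, then $j\geq1$ and $J-k<jt$. There are at most $K^j(J+1)^{jt}$ such pairs $(A,B)$. Each spans no edge with probability at most $e^{-qkj}\leq e^{-jt\Delta/2}$.

Thus the flow fails to exist with probability at most
\begin{align*}
\sum_{k\geq1}\big(eJ^2e^{-\Delta/2}\big)^k+\sum_{j\geq1}\big(K(J+1)e^{-\Delta/2}\big)^{jt}.
\end{align*}
This is doubly exponentially small, so some decoder admits a flow for every pair $(x^n,T)$. On input $(x^n,y^n,w)$, the encoder divides the $N$ values of $Z$ among the messages as the flow prescribes. Decoding is correct because the flow uses only edges. Moreover, $\mathbb{P}(\C=c|X^n=x^n)=\lambda_c/(MN)$ for every $x^n$, since $m_c$ is balanced.
\end{proof}

The next lemma allows us to average the codeword length over the key.

\begin{lemma}\label{avg}
Consider a sequence of $(n,M,N)$ private codes with $M\leq2^{O(n)}$, codewords of $O(n)$ bits, and unconditional expected codeword length at most $nL$. Let $n_0=\lceil\sqrt n\rceil$. For large $n$ there are $(n+n_0,M|\Y|^{n_0},N)$ private codes of length at most $nL+O(\sqrt n)$.
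\end{lemma}
\begin{proof}
Let $\Lambda(w)$ be the expected codeword length given $W=w$, and identify $[M]$ with $\mathbb{Z}_M$. Choose $\pi:\Y^{n_0}\to\mathbb{Z}_M$ uniformly at random. For each $w$, the sum $\sum_{y^{n_0}}P_Y^{n_0}(y^{n_0})\Lambda(w+\pi(y^{n_0}))$ has mean at most $nL$. Its squared weights add up to at most $(\max_yP_Y(y))^{n_0}$. By Hoeffding's inequality it exceeds $nL+1$ with probability $\exp(-2^{\Omega(\sqrt n)})<1/M$. Fix $\pi$ for which this happens for no $w$.

Send $n_0$ additional symbols $\tilde Y^{n_0}$ by a fixed-length one-time pad with a separate key. Then apply the given code to the other $n$ symbols with the key $W+\pi(\tilde Y^{n_0})$. The decoder can compute this shifted key. It is uniform and independent of the source, the coin and the separate key, so the combined code is private.
\end{proof}

For the next two lemmas, fix a rational source, a number $s_0\geq\max\{R^*,\log\nu\}$ and $\delta>0$. Put $s=s_0+2\delta$ and $b^*=G-\delta$, which is admissible. A \emph{level} is a number $\beta\in[-s,\log|\Y|-s]$. In the code, a family at level $\beta$ will have about $MN2^{n\beta}$ messages, each of mass about $2^{-n\theta(\beta)}$, where
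\begin{align}
E(\beta)&=\sup_Q\ \min_{T:\,T_X=Q,\ h(T)\geq\beta}\big\{D(T)+(H(T_Y)-s-\beta)^+\big\},\label{E}\\
\theta(\beta)&=\beta+E(\beta)=\sup_Q\ \min_{T:\,T_X=Q,\ h(T)\geq\beta}\max\{\beta+D(T),\ \ell(T)+I(T)-s\}.\label{theta}
\end{align}
The second expression shows that $\theta$ is non-decreasing. Every level satisfies
\begin{align}\label{margin}
\beta\leq b^*-\delta,\qquad\theta(\beta)\leq\phi(b^*)-\delta.
\end{align}
The first bound follows from $s_0\geq\log|\Y|-G$. For the second, it suffices to consider the top level. There the positive part in \eqref{E} vanishes, and the minimizers in \eqref{phi} give $E(\beta)\leq\phi(b^*)-b^*$.

We now use the R\'enyi term of $R^*$ to find a suitable level for each type.

\begin{lemma}\label{level}
For every distribution $T$ on $\mathcal{E}$ there is a level $\beta$ with
\begin{align*}
H(T_Y)-s\leq\beta\leq h(T)-2\delta,\qquad E(\beta)\leq D(T).
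\end{align*}
Furthermore, the level $\beta_\circ=\Hmax_1-s$ satisfies $\beta_\circ\leq\Hmin_1-2\delta$ and $E(\beta_\circ)=0$.
\end{lemma}
\begin{proof}
The claims on $\beta_\circ$ follow from $s_0\geq\Hmax_1-\Hmin_1$, by taking $QP_{Y|X}$ in \eqref{E}.

For a distribution $P$, let $P^{(\alpha)}$ be proportional to $P^\alpha$. Expanding $D(V\|P^{(\alpha)})\geq0$ gives
\begin{align}
H(V)&\leq H_\alpha(P)+\tfrac{\alpha}{1-\alpha}D(V\|P),&&0<\alpha<1,\label{var1}\\
H(V)&\geq H_\alpha(P)-\tfrac{\alpha}{\alpha-1}D(V\|P),&&1<\alpha<\infty,\label{var2}
\end{align}
with equality for $V=P^{(\alpha)}$. Put $d=D(T)$ and $\beta=\gamma-s$, where
\begin{align*}
\gamma=\max\Big\{H(T_Y),\ \sup_{1<\alpha<\infty}\big(\Hmax_\alpha-\tfrac{\alpha}{\alpha-1}d\big)\Big\}\in[0,\log|\Y|].
\end{align*}
By \eqref{nu}, $H(T_Y)\leq s_0+h(T)$. Averaging \eqref{var2} over $x$ gives $\Hmax_\alpha-\frac{\alpha}{\alpha-1}d\leq s_0+\Hmin_\alpha-\frac{\alpha}{\alpha-1}d\leq s_0+h(T)$. Hence $\beta\leq h(T)-2\delta$. To bound $E(\beta)$, we fix $Q$ and construct two distributions with $X$-marginal $Q$.

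By \eqref{var1}, data processing and the monotonicity of $\Hmax_\alpha$ in $\alpha$, we have $\gamma\leq\Hmax_\alpha+\frac{\alpha}{1-\alpha}d$ for $0<\alpha<1$. Therefore
\begin{align}\label{tilt}
\beta\leq H_\alpha(P_x)+\tfrac{\alpha}{1-\alpha}d\qquad\text{for all $x$ and $0<\alpha<1$}.
\end{align}
If $H(P_x)\geq\beta$, let $V_x=P_x$. Otherwise, since $\beta<G\leq\log|\Y_x|$, there is $\alpha\in(0,1)$ for which $V_x=P_x^{(\alpha)}$ has entropy $\beta$. Equality in \eqref{var1}, together with \eqref{tilt}, then gives $D(V_x\|P_x)\leq d$. Thus $T_1(x,y)=Q(x)V_x(y)$ has $h(T_1)\geq\beta$ and $D(T_1)\leq d$.

Next let $\tau\in(0,1)$ and $\alpha=1/(1-\tau)$. Let $P^*$ attain $\Hmax_\alpha$, and put $\Sigma=\sum_yP^*(y)^\alpha$. Since $P^*$ minimizes this sum over the convex hull of the $P_x$, we have $\sum_yP_x(y)P^*(y)^{\alpha-1}\geq\Sigma$ for every $x$. Let $T'$ have $X$-marginal $Q$ and $T'(y|x)\propto P_x(y)P^*(y)^{\alpha-1}$. Then
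\begin{align*}
D(T')&\leq(\alpha-1)\mathbb{E}_{T'}\log P^*(Y)-\log\Sigma, &
H(T'_Y)&\leq-\alpha\,\mathbb{E}_{T'}\log P^*(Y)+\log\Sigma,
\end{align*}
where the second bound is the cross-entropy against $(P^*)^{(\alpha)}$. Consequently,
\begin{align*}
D(T')+\tau(H(T'_Y)-\gamma)\leq\tau(\Hmax_\alpha-\gamma)\leq d.
\end{align*}
The minimum of the left side over all $T'$ with marginal $Q$ is continuous in $\tau$, so it is at most $d$ for every $\tau\in[0,1]$. The left side equals $(1-\tau)D(T')+\tau(\ell(T')+I(T')-\gamma)$, which is convex in $T'$ and affine in $\tau$. By the minimax theorem, some $T_2$ with marginal $Q$ has $D(T_2)+(H((T_2)_Y)-\gamma)^+\leq d$.

If $h(T_2)\geq\beta$, we use $T_2$ in \eqref{E}. Otherwise we use a point with $h=\beta$ on the segment from $T_1$ to $T_2$. At that point $D\leq d$ by convexity, and the positive part vanishes because $I\leq s$.
\end{proof}

For a level $\beta$, define
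\begin{align*}
\mu_\beta(T)=\min\{h(T)-\beta,\ s-I(T),\ \ell(T)-\theta(\beta)\},\qquad
\mathcal{S}_\beta=\{T\in\mathcal{T}_n:\mu_\beta(T)\geq0\}.
\end{align*}
The middle term is always positive by \eqref{nu}. Let $\omega_\beta(T)=2^{n\mu_\beta(T)}$ on $\mathcal{S}_\beta$ and $\omega_\beta(T)=0$ elsewhere. Both $\mathcal{S}_\beta$ and $\omega_\beta$ grow as $\beta$ decreases. The next lemma uses the arithmetic term of $R^*$ to round real vectors to integers without losing exact balance.

\begin{lemma}\label{round}
There is $\Gamma_n=2^{o(n)}$ such that the following hold for large $n$ and all levels $\beta$.
\begin{enumerate}
\item[(i)] For each $n$-type $Q$ there is $F=F_{\beta,Q}\in\mathcal{S}_\beta$ with $F_X=Q$ and $2^{-n\theta(\beta)}/a_F\leq\Gamma_n\omega_\beta(F)$.
\item[(ii)] For each balanced real vector $v$ supported on $\mathcal{S}_\beta$, there is a balanced integer vector $\hat v$ with $|\hat v-v|\leq\Gamma_n\omega_\beta$.
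\end{enumerate}
\end{lemma}
\begin{proof}
All estimates below are uniform in $\beta$ and $Q$. Write $\theta=\theta(\beta)$. Let $\Omega$ be the convex set of distributions $T$ with $T_X=Q$, $h(T)\geq\beta$ and $\ell(T)\geq\theta$. Let $\Omega_n=\Omega\cap\mathcal{T}_n$, which is the part of $\mathcal{S}_\beta$ with marginal $Q$. By \eqref{margin}, every distribution $Q(x)V_x(y)$ with $V_x\in\mathcal{V}_x(b^*)$ satisfies both inequalities with margin $\delta$. Fix one of them, $T^0$.

For $T\in\Omega$, let $[T]$ be a type with marginal $Q$ that is within $1/n$, in each coordinate, of $(1-n^{-1/2})T+n^{-1/2}T^0$. This mixture has margin $\delta n^{-1/2}$, and rounding changes $h$ and $\ell$ by $O(n^{-1}\log n)$. Hence
\begin{align}\label{near}
[T]\in\Omega_n,\qquad\|[T]-T\|_1=O(n^{-1/2}).
\end{align}

(i) A minimizer $T$ in \eqref{theta} for this $Q$ has $h(T)\geq\beta$ and $\mu_\beta(T)=\ell(T)-\theta$. If $\ell(T)<\theta$, move $T$ towards $T^0$ until $\ell(T)=\theta$. In either case we obtain $T\in\Omega$ with $\mu_\beta(T)=\ell(T)-\theta$. By uniform continuity, $F=[T]$ satisfies $\mu_\beta(F)\geq\ell(F)-\theta-o(1)$, as required.

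(ii) We first find a small mass that is attained by integer vectors for every $Q$. For $p\in\Pi$, let $T^p(x,y)=Q(x)V_x(y)$, where $V_x$ is a maximizer in \eqref{psi} at $b=b^*$. Then $T^p\in\Omega$, and \eqref{near} gives
\begin{align*}
\log|a_{[T^p]}|_p\geq n\psi_p(b^*)-\kappa\sqrt n
\end{align*}
for a constant $\kappa$. Let $k_p=\lfloor(n\psi_p(b^*)-\kappa\sqrt n)/\log p\rfloor$ and $\lambda_0=\prod_{p\in\Pi}p^{-k_p}$. This number does not depend on $Q$. By admissibility of $b^*$ and \eqref{margin},
\begin{align*}
\lambda_0\leq2^{-n\phi(b^*)+O(\sqrt n)}\leq2^{-n\theta}.
\end{align*}
By B\'ezout's identity, the integer combinations of $\{a_T:T\in\Omega_n\}$ are exactly the rationals $\lambda$ with $|\lambda|_p\leq\max_{T\in\Omega_n}|a_T|_p$ for all primes $p$. They therefore include every integer multiple of $\lambda_0$.

Next we find short integer relations among the $a_T$. Apply \eqref{near} to points spaced $O(n^{-1/2})$ apart on a segment. This joins any two elements of $\Omega_n$ by a path in $\Omega_n$ with steps of size $O(n^{-1/2})$. For such a step $T,T'$, the ratio $a_T/a_{T'}$ is a product of $O(\sqrt n)$ factors $P_x(y)^{\pm1}$. So it equals $i/j$ with positive integers $i,j\leq2^{O(\sqrt n)}$, and $je_T-ie_{T'}$ lies in the kernel of the functional $z\mapsto\sum_{T\in\Omega_n}z(T)a_T$. The vectors of this form along a spanning tree are a basis of that kernel in $\mathbb{R}^{\Omega_n}$.

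Now change the mass of $v$ to the nearest multiple $\lambda$ of $\lambda_0$, by altering the coordinate $F_{\beta,Q}$ for each $Q$. By (i), the result $v'$ satisfies $|v'-v|\leq2^{o(n)}\omega_\beta$. For each $Q$, choose an integer vector $z$ on $\Omega_n$ with $\sum_Tz(T)a_T=\lambda$. Expand the restriction of $v'-z$ to $\Omega_n$ in the above basis, round the coefficients to integers, and add $z$ back. This gives an integer vector with the same weighted sum $\lambda$, within $|\mathcal{T}_n|2^{O(\sqrt n)}$ of $v'$ in each coordinate of $\Omega_n$. Since $\omega_\beta\geq1$ on $\mathcal{S}_\beta$, these vectors together form the required $\hat v$.
\end{proof}

We can now construct the codes.

\begin{theorem}\label{ach}
Let $R\geq\log\nu$ and $\rho\geq0$.
\begin{enumerate}
\item[(a)] For any source, $(R,\rho,\log|\Y|)$ is achievable if $R+\rho\geq\log|\Y|$.
\item[(b)] For a rational source, $(R,\rho,\Hmax_1)$ is achievable if $R+\rho\geq R^*$.
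\end{enumerate}
\end{theorem}
\begin{proof}
In both parts $N=\lfloor2^{n\rho}\rfloor$ and $n$ is large.

(a) Let $M=\lceil2^{n(R+4\epsilon)}\rceil$ and $K=\lceil|\Y|^n2^{3\epsilon n}\rceil\leq MN$. Write $MN$ as a sum of $K$ positive integers $k_c\leq2MN/K$, and put $m_c=k_cu$. Since $h(T)+I(T)\leq\log|\Y|$, condition \eqref{need} holds. Apply Lemma~\ref{table} with labels of $\lceil\log K\rceil$ bits, and let $\epsilon\downarrow0$.

(b) Take $s_0=R+\rho$ and any $\delta>0$.

\emph{Step 1: levels.} By Pinsker's inequality and uniform continuity, there is $\eta>0$ such that $D(T)<\eta$ implies $h(T)\geq\beta_\circ$ and $H(T_Y)\leq\Hmax_1+\delta$. Call such types \emph{typical}, and give them the level $\beta_T=\beta_\circ$.

Choose $\sigma\in(0,1)$ so that replacing any $T$ by $(1-\sigma)T+\sigma T_XP_{Y|X}$ changes $h(T)$ and $H(T_Y)$ by at most $\delta$. By convexity, this replacement reduces $D(T)$ to at most $(1-\sigma)D(T)$. For an atypical type $T$, let $\beta_T$ be the level that Lemma~\ref{level} gives for the replacement. Then
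\begin{align}\label{slack}
E(\beta_T)\leq D(T)-\sigma\eta\qquad\text{for atypical }T.
\end{align}
Every type now satisfies $H(T_Y)-s-\delta\leq\beta_T\leq h(T)$ and $E(\beta_T)\leq D(T)$. It follows that $\mu_{\beta_T}(T)\geq\max\{0,h(T)-\beta_T-\delta\}$, and so
\begin{align}\label{fit}
u(T)\leq2^{n(\beta_T+\delta)}\omega_{\beta_T}(T).
\end{align}

\emph{Step 2: a real decomposition.} Let $j$ range over $\circ$ and the atypical types. We construct balanced vectors $v_j$ with
\begin{align}\label{real}
\sum_jv_j=u,\qquad2^{n(\beta_j-\delta)}\omega_{\beta_j}\leq v_j\leq2^{n(\beta_j+2\delta)}\omega_{\beta_j},
\end{align}
such that the total mass of the $v_j$ with $j\neq\circ$ is exponentially small. We use that $2^{n\beta}\omega_\beta\leq2^{o(n)}u$ for all levels.

In the vector $2^{n(\beta_j-\delta)}\omega_{\beta_j}$, each coordinate multiplied by $a_T$ is at most $2^{-n(\delta+E(\beta_j))}$. Increase its coordinates $F_{\beta_j,Q}$ to obtain a balanced vector $r_j$ of mass $|\mathcal{T}_n|2^{-n(\delta+E(\beta_j))}$. By Lemma~\ref{round}(i),
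\begin{align}\label{rj}
2^{n(\beta_j-\delta)}\omega_{\beta_j}\leq r_j\leq2^{n(\beta_j-\delta)+o(n)}\omega_{\beta_j}\leq2^{-\delta n+o(n)}u.
\end{align}
For atypical $T$, let $f_T$ have the entry $u(T)a_T/a_F$ at $F=F_{\beta_T,Q}$ for each $Q\neq T_X$, and zero elsewhere. Then $u(T)e_T+f_T$ is balanced with mass $u(T)a_T\leq2^{-nD(T)}$. By \eqref{slack} and Lemma~\ref{round}(i),
\begin{align}\label{fT}
f_T\leq\Gamma_n2^{n(\beta_T-\sigma\eta)}\omega_{\beta_T}\leq2^{-\sigma\eta n+o(n)}u.
\end{align}
Consider the following equations, in which $T$ and $T'$ range over the atypical types:
\begin{align*}
t_T=1-\frac1{u(T)}\Big(\sum_jr_j(T)+\sum_{T'}t_{T'}f_{T'}(T)\Big).
\end{align*}
There are polynomially many terms. By \eqref{rj} and \eqref{fT}, the right side maps the unit cube into itself and is a contraction in the maximum norm. So there is a solution with $0\leq t_T\leq1$. Put
\begin{align*}
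v_T=r_T+t_T\big(u(T)e_T+f_T\big),\qquad v_\circ=u-\sum_{T\text{ atypical}}v_T.
\end{align*}
The vector $v_\circ$ equals $r_\circ$ in the atypical coordinates and lies between $r_\circ$ and $u$ in the typical ones. Thus \eqref{real} follows from \eqref{fit}, \eqref{rj} and \eqref{fT}. Each $v_T$ has mass at most $|\mathcal{T}_n|2^{-n\delta}+2^{-n\eta}$.

\emph{Step 3: rounding.} Let $M=\lceil2^{n(s+7\delta)}/N\rceil$, so that $2^{n(R+9\delta)}\leq M\leq2^{n(R+9\delta)+2}$. Cut $MNv_j$ into $K_j=\lceil MN2^{n(\beta_j-2\delta)}\rceil$ equal pieces. The number inside the ceiling is at least one, since $\beta_j\geq-s$. By \eqref{real}, each piece lies between $\frac122^{n\delta}\omega_{\beta_j}$ and $2^{4n\delta}\omega_{\beta_j}$.

List all $K=\sum_jK_j$ pieces in order of non-increasing level. Let $\beta(c)$ be the level of piece $c$, and let $S_c$ be the sum of the first $c$ pieces. Then $S_c$ is balanced and supported on $\mathcal{S}_{\beta(c)}$. Round it to $\hat S_c$ by Lemma~\ref{round}(ii), leaving the integer vectors $S_0=0$ and $S_K=MNu$ unchanged.

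The differences $m_c=\hat S_c-\hat S_{c-1}$ are balanced integer vectors with sum $MNu$. Each differs from piece $c$ by at most $2\Gamma_n\omega_{\beta(c)}$, so it lies between zero and twice that piece. In particular,
\begin{align*}
0\leq m_c(T)\leq2^{n(s+5\delta-I(T))}\leq MN2^{-n(I(T)+2\delta)}.
\end{align*}
Lemma~\ref{table} with $\epsilon=\delta$ now gives a private code.

\emph{Step 4: length.} Label each message by a flag bit followed by an index. The index has $\lceil\log K_\circ\rceil$ bits if the message comes from $v_\circ$, and $\lceil\log K\rceil=O(n)$ bits otherwise. The second case has probability at most twice the total mass of the $v_j$ with $j\neq\circ$, which is exponentially small. The expected length is therefore at most $\log K_\circ+O(1)\leq n(\Hmax_1+5\delta)+O(1)$. Apply Lemma~\ref{avg} and let $\delta\downarrow0$.
\end{proof}

We now turn to the converse bounds. Since the code is prefix-free, its length is at least $H(\C)$.

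\begin{theorem}\label{conv}
Consider an $(n,M,N)$ private code with $K$ codewords of positive probability.
\begin{enumerate}
\item[(a)] For any source and $\alpha\in[0,\infty]$,
\begin{align}\label{renyi}
n\Hmax_\alpha\leq H_\alpha(\C)\leq n\Hmin_\alpha+\log(MN).
\end{align}
In particular, $K\geq|\Y|^n$. If $X=f(Y)$, then $M\geq|\X|^n$.
\item[(b)] For a rational source, $K\leq MN2^{nG}$. Consequently $MN\geq2^{nR^*}$.
\item[(c)] For a generic source, $MN\geq|\Y|^n$, $H(\C)\geq n\log|\Y|$ and $M\geq\nu^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By privacy, the law of $\C$ is unchanged if $X^n$ is drawn from $Q^n$ for any $Q$. Given $W=w$, any $k$ codewords decode to at most $k$ sequences. Their probability is thus at most the sum of the $k$ largest masses of $P_Q^n$. Averaging over $w$ shows that $P_Q^n$ majorizes the law of $\C$, and Schur concavity gives the lower bound. Given $X^n=(x,\ldots,x)$, the message is a function of the independent RVs $Y^n$, $W$ and $Z$, which gives the upper bound. The last claim is from \cite{sbp}: every codeword occurs under every $x^n$, and different $x^n$ require different keys.

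(b) Let $\tau=(n+1)^{|\Y|}$, and define $b$ by $K=2|\X|\tau MN2^{nb}$. Call a codeword \emph{exceptional} if, for some $x$, it is produced from $X^n=(x,\ldots,x)$ and a sequence in $\Y_x^n$ whose type has entropy below $b$. There are at most $|\X|\tau MN2^{nb}=K/2$ exceptional codewords. The others occur under every constant input, so $b\leq\Hmin_0$. For every $x$, their total probability is at most
\begin{align*}
\tau\,2^{-n\min\{D(V\|P_x):\,H(V)\geq b\}}.
\end{align*}
Let $c$ be the least likely of them and put $\lambda=MN\,\mathbb{P}(\C=c)$. Since there are at least $\tau MN2^{nb}$ of them,
\begin{align}\label{small}
0<\lambda\leq2^{-n\phi(b)}.
\end{align}
For each $x$, privacy expresses $\lambda$ as the sum of $P_x^n(y^n)$ over the triples $(y^n,w,z)$ that are sent to $c$ when $X^n=(x,\ldots,x)$. The type $V$ of any such $y^n$ has $H(V)\geq b$. Also $2^{-n(H(V)+D(V\|P_x))}=P_x^n(y^n)\leq\lambda$, so $V\in\mathcal{V}_x(b)$ by \eqref{small}. The ultrametric inequality, applied with the minimizing $x$ in \eqref{psi}, gives $|\lambda|_p\leq2^{n\psi_p(b)}$. By the product formula,
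\begin{align*}
2^{n\phi(b)}\leq\frac1\lambda=\prod_p|\lambda|_p\leq2^{n\sum_p\psi_p(b)}.
\end{align*}
Hence $b$ is admissible, and $K\leq2|\X|(n+1)^{|\Y|}MN2^{nG}$. Apply this bound to the concatenation of $k$ independent uses of the code, take $k$th roots and let $k\to\infty$. This gives $K\leq MN2^{nG}$. Together with (a), it gives $MN\geq2^{nR^*}$.

(c) For each $c$ and $x^n$, the number $MN\,\mathbb{P}(\C=c|X^n=x^n)$ is a polynomial with integer coefficients in the free parameters. For fixed $c$, privacy and algebraic independence force these polynomials to be identical for all $x^n$. For two different constant sequences they involve disjoint sets of variables. The common polynomial is therefore an integer constant. Every codeword of positive probability has probability at least $1/(MN)$, so $MN\geq K\geq|\Y|^n$.

The polynomial identities also show that the code remains private, with the same law of $\C$, if each $P_x$ is replaced by any distribution on $\Y_x$. We make two such replacements. First, assign each $y$ to one of its neighbours in $\mathcal{E}$, and let $P_x$ be uniform on the symbols assigned to $x$ whenever there are any. Some $P_Q$ is then uniform on $\Y$, and the proof of (a) gives $H(\C)\geq n\log|\Y|$. Second, let $P_x$ be the point mass at the partner of $x$ in a maximum matching, for each matched $x$. Each codeword must then decode to $\nu^n$ different sequences, so $M\geq\nu^n$.
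\end{proof}

Combining Theorems~\ref{ach} and~\ref{conv} gives the main result.

\begin{theorem}\label{region}
Let $R,\rho,L\geq0$.
\begin{enumerate}
\item[(a)] For a generic source, $(R,\rho,L)$ is achievable if and only if
\begin{align*}
R\geq\log\nu,\qquad R+\rho\geq\log|\Y|,\qquad L\geq\log|\Y|.
\end{align*}
\item[(b)] For a rational source and $R\geq\log\nu$, the triple is achievable if and only if
\begin{align*}
R+\rho\geq R^*,\qquad L\geq\Hmax_1.
\end{align*}
\item[(c)] For a rational source with $X=f(Y)$, the triple is achievable if and only if
\begin{align*}
R\geq\log|\X|,\qquad R+\rho\geq R^*,\qquad L\geq\log\sum_x2^{H(P_x)}.
\end{align*}
In this case the least key rate of deterministic encoders is $R^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Only (c) needs a further argument. Here the sets $\Y_x$ are disjoint and $\nu=|\X|$. Optimizing over $Q$, with the maximum at $Q(x)\propto2^{H_\alpha(P_x)}$, gives
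\begin{align}\label{disj}
\Hmax_\alpha=\log\sum_x2^{H_\alpha(P_x)}.
\end{align}
This gives the stated length. It also shows that $R^*\geq\log|\X|$, which proves the last claim.
\end{proof}

\begin{corollary}
For a rational source with $\nu<|\Y|$, and in particular with $|\X|<|\Y|$, deterministic encoders achieve a key rate below $\log|\Y|$ if and only if $g>1$.
\end{corollary}
\begin{proof}
If $g=1$, use Lemma~\ref{basic} and Theorem~\ref{conv}(b). If $g>1$, use Lemma~\ref{basic} and Theorem~\ref{ach}(b) with $R=\max\{R^*,\log\nu\}$.
\end{proof}

\begin{remark}
The coin is measured by its alphabet size, as the key is in \cite{zogs}. If the number of coin flips is bounded only in expectation, any finite distribution can be sampled exactly \cite{ky}, and parts (b) and (c) of Theorem~\ref{conv} do not apply.
\end{remark}

\section{Comparison}
We now compare Theorem~\ref{region} with the two-part codes of \cite{sbp,zogs}. Throughout this section $X=f(Y)$ and $|\X|<|\Y|$. Such sources belong to the class $\hat{\mathcal{P}}_{XY}$ studied in \cite{zogs}.

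\subsection*{Case 1: Generic sources}
The two-part codes use a key of size $|\X|$. By Theorem~\ref{conv}(c), a deterministic encoder needs a key of size $|\Y|$ per symbol at every blocklength. So the bounds for $M=|\X|$ in \cite[Theorem 2]{zogs} have to be read as bounds for stochastic encoders. A finite uniform coin can bring the key rate down to $\log|\X|$, at a cost of one bit of coin for each bit of key saved. It cannot bring the length below $\log|\Y|$, whatever its size.

\subsection*{Case 2: Rational sources}
At key rate $\log|\X|$, the least coin rate is $R^*-\log|\X|$, and the optimal length is attained at that coin rate. The following examples show that either term of \eqref{Rstar} can be the larger one, and that $G$ is not determined by $g$ alone.

\begin{example}
The source in \cite[Example 1]{zogs} has $P_0=(\frac16,\frac13,\frac12)$ on $\{y_1,y_2,y_3\}$ and $P_1=(\frac12,\frac14,\frac14)$ on $\{y_4,y_5,y_6\}$. The code given there uses one key bit, and its length rate under block entropy coding is $H(U)+1\approx2.959$. It splits $y_3$ in the ratio $1:1$ and $y_4$ in the ratio $1:2$, which takes a six-sided coin, or $2.585$ bits.

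Here $g=2$, so $R^*\geq\log6-1=\log3$. The set $\{y_1,y_2,y_4\}$ has probability $\frac12$ under both values of $X$. Revealing whether $Y$ lies in it, and padding the position of $Y$ within its half, is a deterministic private code with $M=3$. Hence $R^*=\log3$. With one key bit per symbol, the optimal coin rate is $\log\frac32\approx0.585$ and the optimal length rate is $\Hmax_1\approx2.480$. Without a coin, the key rate must be $\log3$, and the same length is achievable.
\end{example}

\begin{example}
Let $P_0=(\frac12,\frac12)$ and $P_1=(\frac18,\frac78)$. At $b=H(P_1)\approx0.5436$ we have $\phi(b)=b$, $\psi_2(b)=1$ and $\psi_7(b)=-\frac18\log7\approx-0.351$. So $b$ is admissible and $\log|\Y|-G<1.457$. By \eqref{disj}, the R\'enyi term is largest at $\alpha=\infty$, where it equals $\log\frac{11}4>1.459$. Thus $R^*=\log\frac{11}4$.
\end{example}

\begin{example}
For $k\equiv2\pmod{72}$, let
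\begin{align*}
P_0=\Big(\frac{k}{2k+1},\frac{k+1}{2k+1}\Big),\qquad P_1=\Big(\frac{k-1}{2k+1},\frac{k+2}{2k+1}\Big).
\end{align*}
Each prime $p\geq5$ divides at most one of $k-1$, $k$, $k+1$, $k+2$ and $2k+1$, and the powers of $2$ and $3$ in these numbers are bounded. Fix $b=h_2(\xi)$ with $0<\xi<\frac12$, where $h_2$ is the binary entropy function. For large $k$ we have $\phi(b)=b$, and $\mathcal{V}_x(b)$ consists of the distributions whose two masses are at least $\xi$. Hence
\begin{align*}
\sum_p\psi_p(b)=(1-4\xi)\log k+O(1).
\end{align*}
So $b$ is eventually admissible if $\xi<\frac14$, and eventually inadmissible if $\xi>\frac14$. Therefore $G\to h_2(\frac14)$, although $g\to\infty$. The R\'enyi term tends to one, and
\begin{align*}
R^*\to2-h_2(\tfrac14)=\tfrac34\log3\approx1.189.
\end{align*}
These sources converge to the uniform source, for which $R^*=1$. Rational sources with coprime denominators also come arbitrarily close to it, and have $R^*=2$.
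\end{example}

\section{Conclusion}
We have determined the randomness needed for lossless compression with zero leakage for generic sources, and for rational sources at key rates of at least $\log\nu$. For generic sources, finite randomness rules out compression. For rational sources, the total randomness is set by the R\'enyi entropies and prime factorizations of the conditional distributions, and the optimal length requires no additional randomness. When $X$ is a function of $Y$, these results cover all key rates. We have not settled rational sources at key rates below $\log\nu$, sources that are neither rational nor generic, or achievability when the encoder cannot observe $X$.

\begin{thebibliography}{99}
\bibitem{zogs} A. Zamani, T. J. Oechtering, D. G\"und\"uz, and M. Skoglund, ``Private variable-length coding with zero leakage,'' arXiv:2310.19837, 2023.
\bibitem{shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, no. 4, 1949.
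\bibitem{ho} S.-W. Ho, T. H. Chan, A. Grant, and C. Uduwerelle, ``Error free perfect secrecy systems,'' arXiv:1207.1860, 2012.
\bibitem{sbp} Y. Y. Shkel, R. S. Blum, and H. V. Poor, ``Secrecy by design with applications to privacy and compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 2, pp. 824--843, 2021.
\bibitem{sp} Y. Y. Shkel and H. V. Poor, ``A compression perspective on secrecy measures,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 2, no. 1, pp. 163--176, 2021.
\bibitem{cst} S. E. Coban, Y. Y. Shkel, and E. Telatar, ``Structure and complexity of perfect functional representations,'' arXiv:2611.25094, 2026.
\bibitem{nonzero} A. Zamani, T. J. Oechtering, and M. Skoglund, ``Private variable-length coding with non-zero leakage,'' arXiv:2310.19122, 2023.
\bibitem{seq} A. Zamani, T. J. Oechtering, D. G\"und\"uz, and M. Skoglund, ``Private variable-length coding with sequential encoder,'' arXiv:2309.09034, 2023.
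\bibitem{cache} A. Zamani and M. Skoglund, ``Cache-aided variable-length coding with perfect privacy,'' arXiv:2306.13184, 2023.
\bibitem{li} C. T. Li, ``Efficient approximate minimum entropy coupling of multiple probability distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 8, pp. 5259--5268, 2021.
\bibitem{sy} Y. Y. Shkel and A. K. Yadav, ``Information spectrum converse for minimum entropy couplings and functional representations,'' arXiv:2305.05745, 2023.
\bibitem{compton} S. Compton, D. Katz, B. Qi, K. Greenewald, and M. Kocaoglu, ``Minimum-entropy coupling approximation guarantees beyond the majorization barrier,'' in \emph{Proc. AISTATS}, 2023, pp. 10445--10469.
\bibitem{wo} S. Watanabe and Y. Oohama, ``The optimal use of rate-limited randomness in broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 2, 2015.
\bibitem{dice} D. Feldman, R. Impagliazzo, M. Naor, N. Nisan, S. Rudich, and A. Shamir, ``On dice and coins: Models of computation for random generation,'' \emph{Inf. Comput.}, vol. 104, no. 2, 1993.
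\bibitem{an} G. Aubrun and I. Nechita, ``Catalytic majorization and $\ell_p$ norms,'' \emph{Commun. Math. Phys.}, vol. 278, 2008.
\bibitem{jensen} A. K. Jensen, ``Asymptotic majorization of finite probability distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, 2019.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{ky} D. E. Knuth and A. C. Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.
\end{thebibliography}
\end{document}
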